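# On the Price of a Diagonal Encoder in Empirical Bayes Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what a variational autoencoder loses by using a diagonal encoder covariance, once the prior, the decoder, the encoder and the latent dimension are all optimized. The data lie on a compact smooth manifold and are observed with Gaussian noise of level $\sigma$. The model is only required to have a bottleneck or a decoder variance of at least $\sigma^2$. With full covariance, the smallest risk has exact order $\sigma^4$ on every such manifold. With diagonal covariance it has exact order $\sigma^2$, unless the manifold is an orthogonal product of curves and round spheres, in which case it is $o(\sigma^2)$. The lower bounds hold for arbitrary measurable encoders and decoders, so neither larger networks nor more latent variables remove the separation.

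## 1. Introduction

A variational autoencoder (VAE; Kingma and Welling, 2014) fits a latent variable model together with an encoder that approximates its posterior. The encoder is usually Gaussian with diagonal covariance. Tang and Yang (2021) studied the empirical Bayes version (EBVAE), in which the prior is learned as well. For data near a manifold with one global chart, and encoders with full covariance, they bounded the approximation error by $\sigma^2$ up to logarithms. They also noted that the limiting posterior covariance need not be diagonal, and recommended modelling the whole matrix.

Whether that matrix is diagonal depends on the latent coordinates, and a learned prior can absorb any change of coordinates. The model may also add latent variables, or distort its decoder to suit the encoder. This leads to our question: *after all these choices have been optimized, does a diagonal encoder still cost anything, and on which manifolds?*

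### 1.1. Related Work

Dai and Wipf (2019) showed that the error of a Gaussian VAE can tend to zero when there is no bottleneck and the decoder variance tends to zero. Rolínek et al. (2019), Kumar and Poole (2020) and Reizinger et al. (2022) related diagonal encoders to decoders with orthogonal Jacobian columns. Closest to our question, Sorrenson et al. (2025) used a Laplace approximation to argue that a diagonal encoder with an injective decoder needs orthogonal coordinates on the manifold. These works do not determine the order of the risk optimized over all decoders and priors. Isometric embeddings appear in the autoencoder analyses of Kato et al. (2020), who cite Nash's theorem as motivation, and of Nakagawa et al. (2021).

Building on Arnold and Strauss (1991), Shekhovtsov et al. (2022) proved that an exact exponential family encoder has natural parameters that are affine in the sufficient statistics of the data. They also gave a stability version on finite spaces. Our Lemma 11 is a local, quantitative form of this principle for Gaussians. The limit measure in our main proof is modelled on the curvature varifolds of Hutchinson (1986).

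### 1.2. Summary of Contributions

1. *We find the exact order, $\sigma^4$, for full covariance.* The construction uses a latent dimension quadratic in the dimension of the manifold and needs no global chart.

2. *We classify the manifolds on which diagonal encoders can do better than $\sigma^2$.* They are exactly the orthogonal products of curves and round spheres. On all other manifolds, learned diagonal variances improve on the fixed covariance $\sigma^2I$ by at most a constant factor.

3. *We prove the lower bounds without regularity assumptions on the model.* Their constants do not depend on the latent dimension. The main step is a divergence identity that each coordinate of a diagonal encoder satisfies separately.

### 1.3. Notations

For a submanifold $M\subset\mathbb R^D$, let $g$ be its metric, $\mathsf P_y$ the orthogonal projection onto $T_yM$, and $\mathrm{II}$ the second fundamental form. For a normal vector $\nu$, the shape operator is defined by $S_\nu u\cdot u'=\mathrm{II}(u,u')\cdot\nu$. Linear maps on $T_yM$ are extended by zero to the normal space. For functions on $M$, $\nabla^2$ is the Riemannian Hessian. We write $\|\cdot\|_\gamma$ for the $L^2(\gamma)$ norm. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hold for all small $\sigma$, with constants that depend only on the noiseless distribution.

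### 1.4. Organization

Section 2 defines the risk, Section 3 states the theorems, Section 4 applies them and Section 5 lists what remains open. Appendix A proves the theorems from several lemmas, which are proved in Appendix B.

## 2. Empirical Bayes Variational Autoencoders with Gaussian Models

**Assumption A** $M\subset\mathbb R^D$ is a compact connected $C^\infty$ submanifold without boundary, of dimension $d\ge1$. The data are $X=Y+\sigma\xi$, where $Y$ has a positive $C^\infty$ density $\rho$ on $M$ and $\xi\sim\mathcal N(0,I_D)$ is independent of $Y$. We write $p$ for the density of $X$.

A *model* consists of a latent dimension $m$, a prior density $\pi$ on $\mathbb R^m$, a decoder $\mathcal N(G(z),s^2I_D)$ with $s>0$, and a nondegenerate Gaussian encoder $q_x$ on $\mathbb R^m$. The maps $G$ and $x\mapsto q_x$ need only be measurable, and everything may depend on $\sigma$. Put
$$P(x,z)=p(x)q_x(z),\qquad Q(x,z)=\pi(z)\,\mathcal N(x;G(z),s^2I_D).$$
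We use the risk of Tang and Yang (2021),
$$\mathcal R=\mathrm{KL}(P\,\|\,Q)=\mathrm{KL}(p\,\|\,Q_X)+\mathbb E\,\mathrm{KL}\big(q_X\,\|\,Q(\cdot\mid X)\big),$$
where $Q_X$ is the marginal of the data under $Q$.

When $\pi$ is the marginal of $Z$ under $P$, the Gaussian logarithmic Sobolev inequality (Gross, 1975), applied conditionally on $Z$, gives
$$\mathcal R\le\frac1{2s^2}\,\mathbb E_P\big|X+s^2\nabla_x\log P(X,Z)-G(Z)\big|^2.\tag{1}$$
With $m=D$, $q_x=\mathcal N(x,s^2I)$ and $G(z)=z$, this bound tends to zero as $s\to0$, as in Dai and Wipf (2019). The following condition excludes this degenerate solution.

**Condition A** The model has a bottleneck, $m<D$, or a variance floor, $s\ge\sigma$.

Let $\mathcal R_{\rm full}(\sigma)$ be the infimum of $\mathcal R$ over all models satisfying Condition A, in all latent dimensions. Let $\mathcal R_{\rm diag}(\sigma)$ be the same infimum restricted to encoders with diagonal covariance.

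## 3. Main Theoretical Results

Put $m_0=d(3d+11)/2$. By Nash (1956), $M$ has a smooth isometric embedding in $\mathbb R^{m_0}$, however large $D$ is.

**Theorem 1** *Under Assumption A, $\mathcal R_{\rm full}(\sigma)\asymp\sigma^4$. This order is attained with $s=\sigma$ in any fixed latent dimension $m\ge m_0$.*

**Remark 2** *The encoder mean is an isometric embedding of $M$. The encoder variance is about $\sigma^2$ along the embedded manifold and $\sigma^2/2$ across it. With this ratio, two error terms caused by the bending of the embedding cancel.*

**Definition 3** *$M$ is* split *if there is an orthogonal decomposition $\mathbb R^D=V_1\oplus\dots\oplus V_l$ with $M=M_1\times\dots\times M_l$, where each $M_k\subset V_k$ is a curve or a round sphere.*

**Theorem 4** *Suppose Assumption A holds.*

*(a) If $M$ is not split, then $\mathcal R_{\rm diag}(\sigma)\asymp\sigma^2$. This order is attained with $s=\sigma$ and encoder covariance $\sigma^2I_m$, for any fixed $m\ge m_0$.*

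*(b) If $M$ is split, then $\mathcal R_{\rm diag}(\sigma)=o(\sigma^2)$.*

**Remark 5** *The idea behind (a) is as follows. If the natural parameters of a diagonal encoder were affine in $x$, each coordinate of its mean would be a ratio of affine functions, and its level sets would be hyperplanes. The encoder should also ignore noise normal to $M$, so these hyperplanes should meet $M$ orthogonally. Only split manifolds have enough such hyperplanes. The difficulty is that the natural parameters are nearly affine only on small balls, and that the number of coordinates is unbounded.*

## 4. Applications

The lower bounds hold for each individual model. They therefore apply to every estimator satisfying Condition A, at every sample size.

### 4.1. Examples

A compact product with at least two factors has codimension at least two. So the only split hypersurfaces with $d\ge2$ are round spheres. On every other ellipsoid, and on every torus in $\mathbb R^3$, we have $\mathcal R_{\rm diag}\asymp\mathcal R_{\rm full}^{1/2}$. The same holds for every embedding of a manifold that is not diffeomorphic to a product of spheres, such as the rotation group $SO(3)$.

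The dichotomy is not determined by the intrinsic geometry. The tori in $\mathbb C^4$ parametrized by
$$\sqrt3\,(e^{iu},e^{iv},0,0)\qquad\text{and}\qquad(e^{iu},e^{iv},e^{i(u+v)},e^{i(u-v)})$$
have the same flat metric, and $(u,v)$ are orthogonal coordinates on both. The first is split. The second is not, because the values of its second fundamental form span three dimensions.

### 4.2. Manifolds with One Chart

The lower bounds also apply to the noncompact model of Tang and Yang (2021, Assumption B), when it is smooth.

**Corollary 6** *Let $Y=G_0(Z_0)$, where $Z_0$ has a positive smooth density on $\mathbb R^d$, $d<D$, and $G_0:\mathbb R^d\to\mathbb R^D$ is smooth with a smooth left inverse on $\mathbb R^D$. Put $M=G_0(\mathbb R^d)$. Then $\mathcal R_{\rm full}\gtrsim\sigma^4$ unless $M$ is affine, and $\mathcal R_{\rm diag}\gtrsim\sigma^2$ unless $M$ is an orthogonal product of curves.*

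## 5. Discussion

Our results support the recommendation of full covariances by Tang and Yang (2021), and measure the gain by an exponent. They concern the approximation error only. We have not determined the sample size or the smallest latent dimension needed to reach $\sigma^4$. The lower constant in Theorem 4(a) comes from a compactness argument and is not explicit. In Theorem 4(b) the latent dimension grows as $\sigma\to0$, and the exact order, which lies between $\sigma^4$ and $o(\sigma^2)$, remains open.

# Appendix

**Notations:** The *$t$-tube* is $\{x:\operatorname{dist}(x)\le t\}$, where $\operatorname{dist}$ is the distance to $M$. On a sufficiently thin fixed tube, the nearest point projection $\Pi$ is smooth, and for $\nu$ normal at $y$,
$$\nabla\Pi(y+\nu)=(I-S_\nu)^{-1}\mathsf P_y,\qquad\nabla^2(\operatorname{dist}^2/2)=I-\nabla\Pi.\tag{2}$$
Constants $c,C$ may change between occurrences. They never depend on the model or on $\sigma$.

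## Appendix A. Proof of Main Results

Both directions use the following form of Laplace's method.

**Lemma 7** *On a fixed tube, $\log p=-\operatorname{dist}^2/(2\sigma^2)-(D-d)\log\sigma+b_\sigma$, where $b_\sigma$ is bounded in every $C^k$ norm, uniformly for small $\sigma$.*

### A.1. Upper Bounds

Let $\mu:M\to\mathbb R^m$ be a smooth embedding with differential $J$. Let $\Lambda(y)$ be smooth positive definite $m\times m$ matrices with $J^\top\Lambda J=\mathsf P_y$. Let $W_y(\nu)$ be symmetric $m\times m$ matrices, smooth in $y$ and linear in the normal vector $\nu$. For tangent $u$ and normal $\nu$, define
$$\Gamma_y(u+\nu)=\Lambda\nabla^2\mu(u,u)+2(\partial_u\Lambda)Ju+2\big(\Lambda JS_\nu+W_y(\nu)J\big)u,\tag{3}$$
and put $t(y)=\max_{|v|=1}|\Lambda^{-1/2}\Gamma_y(v)|$.

**Lemma 8** *There are models with $s=\sigma$ and $\mathcal R\le C\sigma^2\,\mathbb E\,t(Y)^2+O(\sigma^4)$. Here $C$ depends only on $D$, while the remainder may depend on $(\mu,\Lambda,W)$. The encoder covariance is diagonal if $\Lambda$ and $W$ are, and equals $\sigma^2I$ if $\Lambda=I$ and $W=0$.*

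For scalar functions $f$ and $\lambda>0$ on a manifold, write
$$\mathcal T(f,\lambda)=\lambda^{1/2}\nabla^2f+\lambda^{-1/2}(d\lambda\otimes df+df\otimes d\lambda).$$

**Lemma 9** *On a round sphere of dimension $k\ge1$, there are finite families of smooth pairs $(f_i,\lambda_i)$ such that $(f_i)_i$ is an embedding, $\sum_i\lambda_i\,df_i^2=g$, and $\sum_i\int|\mathcal T(f_i,\lambda_i)|^2$ is arbitrarily small.*

#### A.1.1. Proof of the upper bounds in Theorems 1 and 4

Let $\mu$ be an isometric embedding. Lemma 8 with $\Lambda=I$ and $W=0$ gives the upper bound in Theorem 4(a).

For Theorem 1, take
$$\Lambda=2I-JJ^\top,\qquad W(\nu)=-JS_\nu J^\top.$$
Then $\Lambda J=J$, so the last term in (3) vanishes. Along a geodesic of $M$, the acceleration $\mu''$ is orthogonal to the range of $J$, so $\Lambda\mu''=2\mu''$. Differentiating $\Lambda\mu'=\mu'$ then gives $\Lambda'\mu'=-\mu''$. Hence $\Lambda\mu''+2\Lambda'\mu'=0$. Thus $\Gamma\equiv0$ and $\mathcal R=O(\sigma^4)$.

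For Theorem 4(b), each factor $M_k$ is intrinsically a round sphere or a circle. Concatenate the families of Lemma 9 over the factors, and set $\mu=(f_i)$ and $\Lambda=\operatorname{diag}(\lambda_i)$. On $TM_k$, the operator $S_\nu$ is multiplication by a scalar $h_k\cdot\nu$, because $M_k$ is a curve or a round sphere. Let $W(\nu)$ equal $-(h_k\cdot\nu)\Lambda$ on the block of coordinates belonging to $M_k$. This matrix is diagonal and makes the last term in (3) vanish. Therefore $t^2\le\sum_i|\mathcal T(f_i,\lambda_i)|^2$, and Lemma 8 shows that $\limsup_{\sigma\to0}\mathcal R_{\rm diag}/\sigma^2$ is arbitrarily small. ∎

### A.2. Lower Bounds

Let $\mathcal P$ be the space of polynomials of degree at most two in $z\in\mathbb R^m$. If the encoder is diagonal, we exclude the mixed terms $z_iz_j$, $i\ne j$. Under a Gaussian law $\gamma$, any $f\in\mathcal P$ can be written as
$$f=a+\sum_j\big[\beta_j\zeta_j+w_j(\zeta_j^2-1)\big]\tag{4}$$
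in suitable standard normal coordinates $\zeta$.

**Lemma 10** *The following hold for $f\in\mathcal P$ and Gaussian $\gamma,\gamma'$, with constants independent of $m$.*

*(a) The cumulants of $f$ satisfy $\kappa_2=\sum(\beta_j^2+2w_j^2)$, $\kappa_4=48\sum(\beta_j^2w_j^2+w_j^4)$, and $|\kappa_k|\le C_k\kappa_2^{k/2}$ for $k\ge2$.*

*(b) If $\gamma(|f|\le t)\ge1/2$, then $\|f\|_\gamma\le Ct$. If $\mathrm{TV}(\gamma,\gamma')\le1/4$, then $\|f\|_{\gamma'}\le C\|f\|_\gamma$.*

*(c) If $\|f\|_\gamma\le c$, then $e^f\gamma$ normalizes to a Gaussian $\gamma_f$, and $|\log\mathbb E_\gamma e^f|+\|\gamma_f/\gamma-1\|_\gamma\le C\|f\|_\gamma$.*

Given a model and a small constant $c_0$, define
$$u_x=\frac{Q(x,\cdot)}{p(x)},\qquad\varepsilon(x)=\|\sqrt{u_x}-\sqrt{q_x}\|_{L^2(dz)},\qquad r=c_0\min(s,\sigma),$$
$$K(x)=\log p(x)+\frac{|x|^2}{2s^2},\qquad F(x)=\log q_x+K(x)\in\mathcal P.$$
Call $x$ *good* if $\varepsilon(x)\le c_0^2$. Let $\eta(x)^2$ be the average of $\varepsilon^2$ over the ball $B(x,r)$.

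The KL divergence dominates $\iint(\sqrt P-\sqrt Q)^2=\int\varepsilon^2p$. Hence Lemma 7 gives
$$\int_{2\sigma\text{-tube}}\varepsilon^2\,dx\le C\sigma^{D-d}\mathcal R.\tag{5}$$
By averaging, within distance $\sigma$ of any fixed nonempty open $O\subset M$ there is a point $x_0$ with $\eta(x_0)^2\le C_O\mathcal R$. Lemma 7 and (2) also give, on the tube,
$$\nabla^2K=(s^{-2}-\sigma^{-2})I+\sigma^{-2}\nabla\Pi+O(1),\qquad\nabla^jK=O(\sigma^{-2})\quad(j\ge3).\tag{6}$$

**Lemma 11** *There are constants $c_0,\eta_0>0$ and a bounded nondecreasing function $\omega$ with $\omega(0+)=0$ such that the following holds for small $\sigma$ and every model. Suppose $\operatorname{dist}(x_0)\le\sigma$ and $\eta=\eta(x_0)\le\eta_0$. Then there is an affine map $L:\mathbb R^D\to\mathcal P$ with these properties on $B=B(x_0,r)$.*

*(a) $A(x)=\log\int e^{L(x)}dz$ is finite, $\gamma_x=e^{L(x)-A(x)}$ is Gaussian, and $r^2\|\nabla^2A\|\le C$. On $\mathcal P$, all the norms $\|\cdot\|_{\gamma_x}$, and all the norms $\|\cdot\|_{q_x}$ with $x$ good, agree up to a factor $C$.*

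*(b) For good $x$, $\|L(x)-F(x)\|_{q_x}+|A(x)-K(x)|\le C(\eta+\varepsilon(x))$.*

*(c) $r^j\|\nabla^j(A-K)\|\le\omega(\eta)$ for $j\le4$.*

Since $L$ is affine, $\partial_v^jA(x)$ is the $j$th cumulant of $\partial_vL$ under $\gamma_x$.

**Lemma 12** *Along any sequence of models satisfying Condition A with $\sigma\to0$ and $\mathcal R\to0$, we have $s/\sigma\to1$.*

**Lemma 13** *Let $M$ be a connected smooth submanifold that is closed in $\mathbb R^D$. Let $\mathcal S$ be a closed set of pairs $(y,n)$, where $y\in M$ and $n\in T_yM$ is a unit vector. Suppose that*

*(i) the fibre $\mathcal S_y$ spans $T_yM$ for every $y$;*

*(ii) if $(y,n)\in\mathcal S$, then $(y',n)\in\mathcal S$ for all $y'\in M\cap(y+n^\perp)$ near $y$.*

*Then $M$ is split.*

#### A.2.1. Proof of the lower bound in Theorem 1

Suppose $\mathcal R/\sigma^4\to0$ along a sequence with $\sigma\to0$. Lemma 12 gives $r\asymp\sigma$.

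Since $M$ is not affine, there are $y_0\in M$ and a unit tangent vector $v$ at $y_0$ with $\mathrm{II}(v,v)\ne0$. Then $\operatorname{dist}^2(y_0+tv)=t^4|\mathrm{II}(v,v)|^2/4+O(t^5)$. By Lemma 7, $\partial_v^4K\le-c\sigma^{-2}$ on a fixed neighbourhood of $y_0$.

Apply Lemma 11 on a ball in this neighbourhood with $\eta^2\le C\mathcal R$. Lemma 10(a) gives $\partial_v^4A\ge0$, so $\partial_v^4(A-K)\ge c\sigma^{-2}$ on the ball. On the other hand, $\varepsilon\le2\eta$ on at least three quarters of the ball, and there $|A-K|\le C\eta$. By Fubini's theorem, some line parallel to $v$ contains five such points at mutual distances at least $cr$. The fourth divided difference at these points gives $c\sigma^{-2}\le C\eta r^{-4}$. Thus $\mathcal R\gtrsim\eta^2\gtrsim\sigma^4$, a contradiction. ∎

#### A.2.2. Proof of the lower bound in Theorem 4

Suppose $\mathcal R/\sigma^2\to0$ along a sequence of diagonal models with $\sigma\to0$. We show that $M$ is split. By Lemma 12, $s/\sigma\to1$ and $r\asymp\sigma$.

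**Step 1: a smooth substitute for the encoder.** Let $\{y_j\}$ be a maximal $r/8$-separated subset of $M$, and put $\eta_j=\eta(y_j)$. Bounded overlap and (5) give $\sigma^d\sum_j\eta_j^2\le C\mathcal R$.

Fix a small constant $\eta_*\le\eta_0$. Choose a smooth $\chi:M\to[0,1]$ with $|\nabla\chi|\le C/r$ that vanishes within distance $2r$ of every $y_j$ with $\eta_j>\eta_*$, and equals one at distance more than $3r$ from all of them. Put $\bar\eta(y)=\sum_{|y-y_j|\le r/2}\eta_j$. Then
$$\operatorname{vol}\{\chi\ne1\}\le C\mathcal R,\qquad\int_M|\nabla\chi|\le C\mathcal R/\sigma,\qquad\int_M\bar\eta^2\le C\mathcal R,\tag{7}$$
and $\bar\eta\le C\eta_*$ on $\operatorname{supp}\chi$.

Take smooth functions $\psi_j$, supported in $B(y_j,r/2)$, that sum to one near $M$ and satisfy $|\nabla^k\psi_j|\le Cr^{-k}$ for $k\le2$. On an ambient neighbourhood of $\operatorname{supp}\chi$, define $\bar L=\sum_j\psi_jL_j$, where $L_j$ is given by Lemma 11 at $y_j$.

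Fix $y\in\operatorname{supp}\chi$ and centres $y_j,y_k$ within $r/2$ of $y$. Both balls contain $B(y,r/2)$. In it, choose $D+1$ points with $\varepsilon\le C\eta_j$, close to the vertices of a regular simplex of size comparable to $r$. These points are good. Lemma 11(a,b) and affine interpolation give
$$\|L_j-L_k\|+r\|\nabla(L_j-L_k)\|\le C\bar\eta\quad\text{at }y,$$
in any of the equivalent norms of Lemma 11(a). Since $\bar L-L_j=\sum_k\psi_k(L_k-L_j)$, it follows that
$$\|\bar L-L_j\|+r\|\nabla(\bar L-L_j)\|+r^2\|\nabla^2\bar L\|\le C\bar\eta\quad\text{at }y.$$

By Lemma 10(c), $e^{\bar L(y)}$ normalizes to a diagonal Gaussian $\bar\gamma_y$. Its density relative to the Gaussian defined by $L_j(y)$ is $1+O(\bar\eta)$ in $L^2$. The centred components of $r\nabla L_j$ have bounded fourth moments, by Lemmas 10(a) and 11(a). So Cauchy–Schwarz gives
$$r^2\operatorname{Cov}_{\bar\gamma_y}(\nabla\bar L)=r^2\nabla^2A_j(y)+O(\bar\eta).$$
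Using Lemma 11(c) and (6), we conclude that, uniformly on $\operatorname{supp}\chi$,
$$\sigma^2\operatorname{Cov}_{\bar\gamma_y}(\nabla\bar L)=\mathsf P_y+o(1)+O(\bar\eta+\omega(\bar\eta)),\qquad\sigma^2\sum_{a,b}\operatorname{Var}_{\bar\gamma_y}(\partial_a\partial_b\bar L)\le\frac{C\bar\eta^2}{\sigma^2}.\tag{8}$$

**Step 2: an equation for each coordinate.** Up to a term constant in $z$, write $\bar L(x)=\sum_i(b_i(x)z_i-\lambda_i(x)z_i^2/2)$. Put $\mu_i=b_i/\lambda_i$ and $\zeta_i=\sqrt{\lambda_i}(z_i-\mu_i)$. The $2m$ functions $\zeta_i$ and $(1-\zeta_i^2)/\sqrt2$ are centred and orthonormal under $\bar\gamma_y$. In this system, $\sigma\nabla\bar L$ has coefficients $\theta_i\in\mathbb R^D$ and $\sigma\nabla^2\bar L$ has coefficients $H_i\in\mathbb R^{D\times D}$, where
$$\theta_i=\sigma\frac{\nabla b_i-\mu_i\nabla\lambda_i}{\sqrt{\lambda_i}}=\sigma\sqrt{\lambda_i}\,\nabla\mu_i,\qquad H_i=\sigma\frac{\nabla^2b_i-\mu_i\nabla^2\lambda_i}{\sqrt{\lambda_i}},$$
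$$\theta_{m+i}=\frac{\sigma\nabla\lambda_i}{\sqrt2\,\lambda_i},\qquad H_{m+i}=\frac{\sigma\nabla^2\lambda_i}{\sqrt2\,\lambda_i}.$$
The two left sides in (8) are $\sum_i\theta_i\theta_i^\top$ and $\sum_i|H_i|^2$. So (7) and (8) give
$$\sum_i|\theta_i|^2\le C\ \text{ on }\operatorname{supp}\chi,\qquad\chi\sum_i\theta_i\theta_i^\top\to\mathsf P_y\ \text{ in }L^1(M),\qquad\int_M\chi\sum_i|H_i|^2\to0.\tag{9}$$

Set $\alpha_i=\nabla\lambda_i/(2\lambda_i)$ and $\alpha_{m+i}=\nabla\lambda_i/(3\lambda_i)$. Direct differentiation shows that, for every $i\le2m$ and $a\in\mathbb R^D$,
$$\partial_a\theta_i=H_ia-(\alpha_i\cdot a)\,\theta_i-2(\theta_i\cdot a)\,\alpha_i.\tag{10}$$
The vectors $\alpha_i$ may be large. The next step eliminates them.

**Step 3: a divergence identity.** Call a smooth map $U(y,n)$ on $M\times\mathbb S^{D-1}$ a *test field* if $U(y,n)\in T_yM\cap n^\perp$. Extend it by $U(y,\theta)=|\theta|^2U(y,\theta/|\theta|)$ to a $C^1$ map on $M\times\mathbb R^D$. Let $U'$ be its derivative in $\theta$, which takes values in $T_yM$. Homogeneity, and differentiation of $U\cdot\theta=0$, give
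$$U'[\theta]=2U,\qquad\theta\cdot U'[\alpha]=-U\cdot\alpha.$$
For an orthonormal basis $(e_k)$ of $T_yM$, it follows that
$$\sum_ke_k\cdot U'\big[(\alpha\cdot e_k)\theta+2(\theta\cdot e_k)\alpha\big]=2\,U\cdot\alpha+2\,\theta\cdot U'[\alpha]=0.$$
Write $\operatorname{div}_yU$ for the divergence on $M$ with $\theta$ held fixed. By (10) and the chain rule,
$$\big|\operatorname{div}_M[U(y,\theta_i(y))]-(\operatorname{div}_yU)(y,\theta_i(y))\big|\le C_U|\theta_i||H_i|.\tag{11}$$

Define measures on $M\times\mathbb S^{D-1}$ by
$$\int\phi\,dV_\sigma=\int_M\chi\sum_i|\theta_i|^2\,\phi\big(y,\theta_i/|\theta_i|\big)\,dy.$$
They have bounded mass, so a subsequence converges weakly to a measure $V$. Multiply the difference in (11) by $\chi$, sum over $i$ and integrate by parts. By (7), (9) and Cauchy–Schwarz, all error terms tend to zero, whatever the values of $m$. Hence, for every test field $U$ and every continuous $\phi$ on $M$,
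$$\int\operatorname{div}_yU\,dV=0,\qquad\int\phi(y)\,nn^\top dV=\int_M\phi(y)\,\mathsf P_y\,dy.\tag{12}$$

**Step 4: the support of $V$.** We check the hypotheses of Lemma 13 for $\mathcal S=\operatorname{supp}V$. The second identity in (12) gives $\int|(I-\mathsf P_y)n|^2dV=0$, so $n\in T_yM$ on $\mathcal S$.

Suppose a unit vector $v\in T_yM$ were orthogonal to $\mathcal S_y$. By compactness, $(n\cdot v)^2\le1/(2d)$ on the part of $\mathcal S$ above a small neighbourhood of $y$. For $\phi\ge0$ supported there, (12) would give $\int\phi\,|\mathsf Pv|^2\le\frac12\int\phi$. This fails when the support is close enough to $y$, which proves (i).

For (ii), let $\Phi_t$ be the flow of a test field $U$, with $n$ held fixed, and let $j_t>0$ be its Jacobian. For smooth $\phi\ge0$ on $M\times\mathbb S^{D-1}$, the function $\phi_t=j_t\cdot(\phi\circ\Phi_t)$ satisfies $\partial_t\phi_t=\operatorname{div}_y(\phi_tU)$. Since $\phi_tU$ is a test field, $\int\phi_t\,dV$ is constant in $t$. So $\mathcal S$ is invariant under $\Phi_t$.

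Now fix $(y_0,n_0)\in\mathcal S$ and consider the test fields
$$U_w(y,n)=|\mathsf P_yn|^2\,\mathsf P_yw-(w\cdot\mathsf P_yn)\,\mathsf P_yn,\qquad w\in T_{y_0}M\cap n_0^\perp.$$
Their time-one flows from $(y_0,n_0)$ define a map from $w$ into $M\cap(y_0+n_0^\perp)$, which is a hypersurface of $M$ near $y_0$. The differential of this map at $w=0$ is the identity, so its image contains a neighbourhood of $y_0$ in the hypersurface. This proves (ii), and Lemma 13 shows that $M$ is split. ∎

#### A.2.3. Proof of Corollary 6

The left inverse makes $M$ an embedded submanifold that is closed in $\mathbb R^D$. Lemma 7 holds near each compact subset of $M$, with the same proof. Hence Lemmas 11 and 12 and the argument of A.2.1 apply there.

For the diagonal bound, carry out Steps 1–3 on each member of an exhaustion of $M$ by compact sets. A diagonal subsequence gives a locally finite measure $V$ satisfying (12) for compactly supported $U$ and $\phi$. Step 4 is local, and Lemma 13 does not require compactness. So $M$ is split. It has no sphere factor because it is contractible. ∎

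## Appendix B. Remaining Proofs

### B.1. Proof of Lemma 7

For $x$ in a thin tube, $y\mapsto|x-y|^2-\operatorname{dist}(x)^2$ has a unique minimum on $M$, which is zero and nondegenerate. Locally in $x$, the Morse lemma with parameters turns this function into $|u|^2$ near the minimum. Therefore
$$e^{b_\sigma(x)}=\int_{\mathbb R^d}e^{-|u|^2/2}a(x,\sigma u)\,du+\text{remainder},$$
where $a$ is smooth, compactly supported in its second argument, and $a(x,0)>0$. The remainder and each of its derivatives are $O(e^{-c/\sigma^2})$. The integral is bounded below and has bounded derivatives, so we may take logarithms. ∎

### B.2. Proof of Lemma 8

On a thin tube set $\mu(y+\nu)=\mu(y)$ and $\Lambda(y+\nu)=\Lambda(y)+W_y(\nu)$. Outside it, interpolate smoothly to $(\mu,\Lambda)=(0,I)$. Take $q_x=\mathcal N(\mu(x),\sigma^2\Lambda(x)^{-1})$, and let $\pi$ be the marginal of $Z$ under $P$.

By the tubular neighbourhood theorem, there is a measurable $\hat y:\mathbb R^m\to M$, smooth near $\mu(M)$, with $\hat y(\mu(y)+w)=y$ for small $w\in\ker J^\top\Lambda$. Its differential at $\mu(y)$ is $J^\top\Lambda$. Put
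$$\Psi(x,z)=x+\sigma^2\nabla_x\log P(x,z),\qquad G(z)=\Psi(\hat y(z),z).$$
By (1), it suffices to prove
$$\mathbb E\,|\Psi(X,Z)-\Psi(\hat y(Z),Z)|^2\le C\sigma^4\,\mathbb E\,t(Y)^2+O(\sigma^6).\tag{13}$$

Write $Z=\mu(X)+\sigma\Lambda(X)^{-1/2}\zeta$ with $\zeta$ standard normal and independent of $(Y,\xi)$, and let $N=1+|\xi|+|\zeta|$. Since $x+\sigma^2\nabla\log p(x)=\mathbb E[Y\mid X=x]$ is bounded, $\Psi(x,z)=O(1+|z|^2)$ everywhere. So the event $N>\sigma^{-1/2}$ contributes $O(\sigma^6)$ to (13). On its complement, with $J$ and $\Lambda$ evaluated at $Y$,
$$\hat y(Z)-X=\sigma\Xi+O(\sigma^2N^2),\qquad\Xi=J^\top\Lambda^{1/2}\zeta-(I-\mathsf P_Y)\xi.$$
Given $Y$, the vector $\Xi$ is standard normal in $\mathbb R^D$.

We bound the symmetric matrix $\nabla_x\Psi(x,Z)$ for $x$ on the segment from $X$ to $\hat y(Z)$. On this segment,
$$w:=Z-\mu(x)=\sigma\Lambda^{-1/2}\zeta+J(X-x)+O(\sigma^2N^2).$$
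For a unit vector $v$, Lemma 7 and differentiation of $\log q_x$ give
$$v^\top\nabla_x\Psi\,v=v^\top\big(\nabla\Pi-\nabla\mu^\top\Lambda\nabla\mu\big)v+w\cdot\big(\Lambda\partial_v^2\mu+2\,\partial_v\Lambda\,\partial_v\mu\big)+O(\sigma^2N^2),$$
where both brackets are evaluated at $x$. By (2), the first bracket at $x=y+\nu$ equals
$$-J^\top\big(\Lambda JS_\nu+W_y(\nu)J\big)+O(|\nu|^2).$$
Polarizing (3) bounds its norm by $Ct(y)|\nu|+O(|\nu|^2)$. Again by (2), the second bracket equals $\Gamma_y(v)$ when $x=y\in M$. Since $t$ is Lipschitz, on the whole segment we have
$$\|\nabla_x\Psi\|\le C\sigma\Big[t(Y)(|\xi|+|\Xi|)+\max_{|v|=1}\big|\zeta\cdot\Lambda^{-1/2}\Gamma_Y(v)\big|\Big]+O(\sigma^2N^2).$$
The maximum is the norm of a $D\times D$ matrix whose entries, given $Y$, are centred Gaussians with standard deviation at most $Ct(Y)$. So the square bracket has conditional $L^4$ norm at most $Ct(Y)$, with $C$ depending only on $D$. The mean value inequality and Cauchy–Schwarz now give (13). ∎

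### B.3. Proof of Lemma 9

By scaling, take the unit sphere in $\mathbb R^{k+1}$. Let $\ell=\arcsin y_1$ be the latitude, and fix a small $\delta>0$. Let $\beta(\ell)$ be a bump function supported in $|\ell|<\delta$ and equal to one on $|\ell|\le\delta/2$. Let $\lambda(\ell)>0$ equal one on $|\ell|\le\delta/4$ and a large constant on $|\ell|\ge\delta/2$. Define $f(\ell)$ by $f'=\beta/\lambda^2$. Then
$$\lambda|df|^2=\lambda^{-3}\beta^2,\qquad\mathcal T(f,\lambda)=\lambda^{-3/2}\big(\beta\nabla^2\ell+\beta'\,d\ell^2\big).$$
On the support of $\beta$ we have $|\nabla^2\ell|\le C\delta$. The term with $\beta'$ tends to zero as the large constant grows. So we can arrange that $\int|\mathcal T|^2\le C\delta^2\int\lambda|df|^2$.

Multiply $f$ by a constant so that the average of $\lambda\,df^2$ over $O(k+1)$ is $(1-\delta)g$. Approximate this average in $C^1$ by a finite convex combination with weights $a_i$ and orthogonal maps $O_i$. The pairs $(f_i,\lambda_i)=(\sqrt{a_i}\,f\circ O_i,\lambda\circ O_i)$ then satisfy
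$$\sum_i\lambda_i\,df_i^2=(1-\delta)g-E,\qquad\|E\|_{C^1}\le\delta^2,\qquad\sum_i\int|\mathcal T(f_i,\lambda_i)|^2\le C\delta^2.$$

Finally, fix vectors $v_j$, independent of $\delta$, such that the matrices $v_jv_j^\top$ span the symmetric matrices and sum to $I$. The functions $\tilde f_j=v_j\cdot y$ embed the sphere, $\sum_jd\tilde f_j^2=g$, and $E=\sum_jc_j\,d\tilde f_j^2$ with $\|c_j\|_{C^1}\le C\delta^2$. Adding the pairs $(\tilde f_j,\delta+c_j)$ makes the total exactly $g$. Each added pair has $|\mathcal T|^2\le C\delta$. ∎

### B.4. Proof of Lemma 10

From (4), for $|t|\max_j|w_j|<1/2$,
$$\log\mathbb E_\gamma e^{tf}=ta+\sum_j\Big[\frac{t^2\beta_j^2}{2(1-2tw_j)}-\frac12\log(1-2tw_j)-tw_j\Big].$$
Expanding in $t$ gives (a). For small $\|f\|_\gamma$ and $t=1,2$, the right side is $ta+O(\|f\|_\gamma^2)$, which gives (c).

Carbery and Wright (2001) proved that $\gamma(|f|\le t\|f\|_\gamma)\le C\sqrt t$ for every nonzero polynomial of degree at most two, with $C$ absolute. This gives the first claim in (b). The second follows from the first, because $\gamma'(|f|\le2\|f\|_\gamma)\ge3/4-1/4$. ∎

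### B.5. Proof of Lemma 11

In this proof $C$ does not depend on $c_0$. We choose $c_0$ small, and then $\eta_0$ small relative to $c_0^2$. By (6), $r^2\|\nabla^2K\|\le Cc_0^2$ on $B$.

The only property of the prior and decoder that we use is that $\log u_x(z)+K(x)$ is affine in $x$ whenever $\pi(z)>0$. In particular, for $x,x'\in B$,
$$\sqrt{u_xu_{x'}}=e^{O(c_0^2)}\,u_{(x+x')/2}.$$
If $x$, $x'$ and their midpoint are good, integration gives $\int\sqrt{q_xq_{x'}}\ge1-Cc_0^2$. The points that are not good fill a fraction at most $\eta_0^2/c_0^4$ of $B$. So for any two good points there is a third good point whose midpoints with both are good. Thus all $q_x$ with $x\in B$ good lie within Hellinger distance $Cc_0$ of one of them, which we call $\gamma$.

For a density $q$, a function $u\ge0$ and $0<t\le1$, Markov's inequality gives
$$q\big(|\log(u/q)|>t\big)\le16\,t^{-2}\,\|\sqrt u-\sqrt q\|_{L^2}^2.\tag{14}$$
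With Lemma 10(b), this yields $\|\log q_x-\log\gamma\|_\gamma\le Cc_0$ for good $x$.

Choose $x_1,\dots,x_{D+1}$ with $\varepsilon(x_j)\le C\eta$, close to the vertices of a regular simplex inscribed in $B(x_0,r/2)$. They are good, and their barycentric coordinates $a_j(x)$ are bounded on $B$. Define $L(x)=\sum_ja_j(x)F(x_j)$. By the affine property,
$$F(x)-L(x)=\log\frac{q_x}{u_x}-\sum_ja_j(x)\log\frac{q_{x_j}}{u_{x_j}}\qquad\text{on }\{\pi>0\}.$$
Let $x$ be good. By (14), each of these $D+2$ logarithms is at most $C(\eta+\varepsilon(x))$ in absolute value, outside a set of $\gamma$-measure at most $1/(4D+8)+Cc_0$. The exceptional sets have total measure at most $1/2$, so Lemma 10(b) gives
$$\|F(x)-L(x)\|_\gamma\le C(\eta+\varepsilon(x)).\tag{15}$$

Let $K_0$ be the first order Taylor polynomial of $K$ at $x_0$. The affine map $L-K_0-\log\gamma$ has norm at most $Cc_0$ at each $x_j$, and hence on all of $B$. By Lemma 10(b,c), each $\gamma_x$ is Gaussian and the norms in (a) are equivalent. Moreover $\|r\partial_v(L-K_0)\|_{\gamma_x}\le C$ for unit $v$. The cumulant bounds then give $r^j\|\nabla^j(A-K_0)\|\le C$ for $j\le5$. This proves (a).

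Since $A(x)-K(x)=\log\mathbb E_{q_x}e^{L(x)-F(x)}$, part (b) follows from (15) and Lemma 10(c).

For (c), the functions $h\mapsto(A-K)(x_0+rh)$ are uniformly bounded in $C^5$ on the unit ball, by the preceding bounds and (6). By (b), they tend to zero in measure as $\eta\to0$. By the Arzelà–Ascoli theorem, they tend to zero in $C^4$, uniformly over models. ∎

### B.6. Proof of Lemma 12

Choose $x_0$ in the $\sigma$-tube with $\eta(x_0)\to0$, and put $\tau=r^2(s^{-2}-\sigma^{-2})$. By Lemma 11(c) and (6), at $x_0$,
$$r^2\nabla^2A=\tau I+(r/\sigma)^2\nabla\Pi+o(1),\qquad r^4\nabla^4A=o(1).$$
Both $\nabla^2A$ and $\nabla\Pi$ are positive semidefinite, and $\nabla\Pi$ has a kernel. Hence $\tau\ge-o(1)$.

If $s\ge\sigma$, then $\tau\le0$. If $m<D$, there is a unit vector $v$ such that $r\partial_vL$ is uncorrelated with $z$ under $\gamma_{x_0}$, that is, $\beta=0$ in (4). Lemma 10(a) then gives $\kappa_2^2\le m\kappa_4/12=o(1)$, so $\tau\le\kappa_2+o(1)=o(1)$.

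Thus $\tau\to0$. Since $|\tau|=c_0^2\big(1-\min(s,\sigma)^2/\max(s,\sigma)^2\big)$, the claim follows. ∎

### B.7. Proof of Lemma 13

We may assume $d\ge2$. For $(y,n)\in\mathcal S$, let $\mathcal H$ be the component of $y$ in $M\cap(y+n^\perp)$. By (ii) and closedness, $\mathcal H\times\{n\}\subset\mathcal S$. So $\mathcal H$ is a complete hypersurface of $M$ whose unit normal is the constant vector $n$. Differentiating $n$ along $\mathcal H$ shows that $\mathcal H$ is totally geodesic, and that $\mathrm{II}(a,n)=0$ for every tangent $a\perp n$.

Thus every $n\in\mathcal S_y$ is an eigenvector of all the shape operators. By (i), $T_yM$ is the orthogonal sum of their joint eigenspaces $E_j$, and each $E_j$ is spanned by elements of $\mathcal S_y$. Writing $\mathsf E_j$ for the projection onto $E_j$, we have
$$\mathrm{II}(u,u')=\sum_j(\mathsf E_ju\cdot\mathsf E_ju')\,h_j$$
with distinct normal vectors $h_j$. Their number is lower semicontinuous, so it is locally constant on a dense open set $M^\circ$. There the $E_j$ and $h_j$ are smooth.

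*Local splitting.* On $M^\circ$, a vector $n\in\mathcal S_y\cap E_j$ stays in $E_j$ along $\mathcal H$ near $y$, by continuity. Hence $(\nabla_a\mathsf E_j)n=0$ for $a\in E_l$, $l\ne j$. Such vectors $n$ span $E_j$, so $\nabla_a\mathsf E_j=0$. The projections sum to the identity, so $\nabla_a\mathsf E_l=0$ as well. Thus every $E_j$ is parallel.

The Codazzi equation now gives $\nabla_a^\perp h_j=0$ whenever $a$ is orthogonal to some nonzero vector of $E_j$. So $|h_j|$ is locally constant if $\dim E_j\ge2$. By the Gauss equation, $M^\circ$ is locally a Riemannian product of factors of constant nonnegative curvature. In particular, the curvature tensor is parallel on $M^\circ$, and by continuity on $M$.

*The sphere factors.* A complete simply connected manifold with parallel curvature is determined by its curvature tensor at one point (Helgason, 1978, Chapter IV). So the universal cover of $M$ is $\mathbb R^k\times\mathbb S_1\times\dots\times\mathbb S_l$, where the $\mathbb S_i$ are round spheres of dimension at least two. Above $M^\circ$, the spaces $T\mathbb S_i$ are exactly those $E_j$ with $\dim E_j\ge2$ and $h_j\ne0$, because both are the nontrivial irreducible subspaces for the curvature operators. By continuity, $\mathrm{II}$ vanishes everywhere on pairs of vectors from different factors, and is umbilic on each $\mathbb S_i$.

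Moore (1971) showed that an isometric immersion of a connected Riemannian product whose second fundamental form vanishes on such pairs is a product of immersions into orthogonal subspaces. So the covering map is $f_0\times f_1\times\dots\times f_l$. For $i\ge1$, the map $f_i$ is umbilic, and its image is a round sphere.

*The flat factor.* Call a unit vector $e\in\mathbb R^k$ *curved* if, at some point above $M^\circ$, it spans an $E_j$ with $h_j\ne0$. Since $E_j$ is parallel, the same $e$ spans it at all nearby points, and there one of $\pm\partial_ef_0$ belongs to the fibre of $\mathcal S$. The corresponding hypersurfaces $\mathcal H$ are complete and totally geodesic, so their lifts contain the sets $\{w\cdot e=\text{const}\}\times\prod_i\mathbb S_i$. Consequently there is a slab $\{w\in\mathbb R^k:a<w\cdot e<b\}$ on which $\partial_ef_0$ depends only on $w\cdot e$ and $\partial_e^2f_0\ne0$.

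If $e'\ne\pm e$ is also curved, the two slabs intersect. On the intersection, with $c=e\cdot e'$,
$$\partial_e\partial_{e'}f_0=c\,\partial_e^2f_0=c\,\partial_{e'}^2f_0.$$
The Gauss equation $\partial_e^2f_0\cdot\partial_{e'}^2f_0=|\partial_e\partial_{e'}f_0|^2$ forces $c=0$. So the curved directions extend to one orthonormal basis of $\mathbb R^k$. In this basis the mixed second derivatives of $f_0$ vanish on a dense set, and hence everywhere. By Moore's result again, $f_0$ is an orthogonal product of curves.

Therefore $M$ is the orthogonal product of the images of these curves and spheres. Each image is an embedded submanifold, since it is a translate of a fibre of a linear projection whose restriction to $M$ has constant rank. Hence $M$ is split. ∎
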